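\documentclass{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{introthm}{Theorem}
\renewcommand{\theintrothm}{\Alph{introthm}}
\newtheorem{introcor}[introthm]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\Div}{div}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{A Hamiltonian proof of the tail bound for multi-matrix models with Lipschitz interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu_f$ be the law on $m$-tuples of self-adjoint $n\times n$ matrices whose density is proportional to $\exp(-n^2(\norm{x}_2^2/2+f(x)))$, where $f$ is $L$-Lipschitz for the normalized trace norm $\norm{\cdot}_1$. Diez and Jekel (2026) proved that $X\sim\mu_f$ can be coupled with a tuple $Z$ of independent GUE matrices so that
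\[
\norm{X-Z}_\infty\leq L
\]
almost surely. We give an elementary proof of their theorem. For smooth $f$, start a particle in the potential $\norm{x}_2^2/2+f(x)$ with a position drawn from $\mu_f$ and an independent GUE velocity. Then take $Z$ to be its initial velocity and $X$ its position at time $\pi/2$. Liouville's theorem gives the law of $X$, and a single differentiation gives the bound. The general case follows by mollification.
\end{abstract}

\section{Introduction}

The purpose of this note is to give a short proof of an operator-norm comparison between multi-matrix models and the GUE. Write $E=(\mathbb{M}_n)_{\sa}^m$ for the space of $m$-tuples of self-adjoint $n\times n$ complex matrices, and $\tr_n=(1/n)\Tr_n$. We use the three norms
\[
\norm{x}_1=\sum_{j=1}^m\tr_n|x_j|,\qquad
\norm{x}_2=\Big(\sum_{j=1}^m\tr_n(x_j^2)\Big)^{1/2},\qquad
\norm{x}_\infty=\max_j\norm{x_j},
\]
where $\norm{x_j}$ is the operator norm. A Lipschitz function $f:E\to\R$ grows at most linearly, so it defines a probability measure
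\begin{equation}\label{eq: model}
d\mu_f(x)=\frac{1}{C_f}\exp\big(-n^2(\norm{x}_2^2/2+f(x))\big)\,dx.
\end{equation}
The measure $\gamma=\mu_0$ is the law of $m$ independent GUE matrices.

Tail bounds for $\norm{x}_\infty$ are what allow one to restrict a matrix model to an operator-norm ball when passing to the large-$n$ limit. Guionnet and Maurel-Segala obtained such bounds for convex potentials \cite{GMS2006} and for a class of non-convex polynomial potentials \cite{GMSlow}. For Lipschitz interactions, such as traces of polynomials in resolvents, Diez and Jekel proved the following.

\begin{introthm}[{\cite[Theorem A]{DJ}}]\label{thm: main}
Suppose that $f:E\to\R$ satisfies $|f(x)-f(y)|\leq L\norm{x-y}_1$ for all $x,y\in E$. Then there are random variables $X\sim\mu_f$ and $Z\sim\gamma$ such that $\norm{X-Z}_\infty\leq L$ almost surely.
\end{introthm}

The constant cannot be lowered. For $f(x)=L\sum_j\tr_n(x_j)$, every coupling has $\mathbb{E}[Z-X]=L\cdot(1,\dots,1)$. The tail bound is a consequence of the triangle inequality.

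\begin{introcor}[{\cite[Corollary B]{DJ}}]
Under the hypothesis of Theorem \ref{thm: main}, for every $\delta>0$,
\[
\mu_f(\norm{x}_\infty\geq L+2+\delta)\leq\gamma(\norm{x}_\infty\geq2+\delta)\leq 2mCe^{-cn\delta^{3/2}},
\]
where $C,c>0$ are universal constants.
\end{introcor}

The second inequality is a union bound applied to the estimate $\mathbb{P}(\lambda_{\max}\geq 2+\delta)\leq Ce^{-cn\delta^{3/2}}$ for the top eigenvalue of one GUE matrix, due to Aubrun and Ledoux \cite{Aubrun,Ledoux}.

Diez and Jekel give two proofs of Theorem \ref{thm: main}. The first combines the Bou\'e--Dupuis formula, a Hamilton--Jacobi--Bellman equation, and the duality between entropy and pressure. The second \cite[Remark 3.5]{DJ} is shorter. It adapts the argument of Khudiakova, Maas, and Pedrotti \cite[Theorem 2.1]{KMP}, who proved the Euclidean version of the bound. One drives a Langevin diffusion and an Ornstein--Uhlenbeck process by the same Brownian motion, checks that $\mu_f$ is invariant for the former, and lets time go to infinity. There are also results on the displacement of particular transport maps: see \cite[\S 2.3]{KMP} for the forward-flow map, and Gw\'o\'zd\'z \cite[Theorem 5.8]{Gwozdz} for the Brenier map, which is treated through the Monge--Amp\`ere equation.

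Our proof uses one ordinary differential equation on a bounded time interval. For smooth $f$, we solve Newton's equation $\ddot X_t=-X_t-\nabla f(X_t)$ with $(X_0,\dot X_0)\sim\mu_f\otimes\gamma$. This law is preserved by the motion, so $X_{\pi/2}\sim\mu_f$. On the other hand, every trajectory satisfies
\[
X_{\pi/2}-\dot X_0=-\int_0^{\pi/2}\nabla f(X_t)\cos t\,dt,
\]
and the right side is an average of vectors of norm $\norm{\cdot}_\infty$ at most $L$. Thus $(X_{\pi/2},\dot X_0)$ is the required coupling. No stochastic calculus, partial differential equation, entropy, or convergence to equilibrium is involved.

The ingredients are classical. Invariance of $\mu_f\otimes\gamma$ under the Hamiltonian flow is the basis of the Hamiltonian Monte Carlo method of Duane, Kennedy, Pendleton, and Roweth \cite{DKPR}; see \cite{BPSS} for the version with a Gaussian reference measure. Giving two trajectories the same initial velocity is a standard way to analyze that method \cite{MS,BEZ}, and it is well known there that the harmonic oscillator forgets its initial position at time $\pi/2$ \cite[\S 6]{Vishnoi}. The combination $x\sin t+v\cos t$ that we differentiate is the one in the Maurey--Pisier proof of Gaussian concentration \cite{Pisier}. The idea of comparing perturbed and unperturbed dynamics is taken from \cite{KMP,DJ}, as is the final approximation step. What we add is the observation that Hamiltonian dynamics completes this comparison exactly, in finite time. We are not aware of an earlier proof of Theorem \ref{thm: main} along these lines.

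\section{Preliminaries}

Gradients and Lebesgue measure on $E$ refer to the real inner product $\ip{x,y}_2=\sum_j\tr_n(x_jy_j)$. From now on, ``$L$-Lipschitz'' means $L$-Lipschitz for $\norm{\cdot}_1$. We need two standard facts, and include their proofs.

\begin{lemma}\label{lem: gradient}
If $f:E\to\R$ is differentiable and $L$-Lipschitz, then $\norm{\nabla f(x)}_\infty\leq L$ for all $x$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of the $j$th matrix of $\nabla f(x)$, and let $P$ be the rank-one projection onto a corresponding eigenvector. Let $h\in E$ have $nP$ in position $j$ and zeros elsewhere. Then $\norm{h}_1=1$ and $\lambda=\ip{\nabla f(x),h}_2=\frac{d}{dt}f(x+th)|_{t=0}$, so $|\lambda|\leq L$.
\end{proof}

\begin{lemma}[Liouville; see {\cite[\S 16]{Arnold}}]\label{lem: Liouville}
If $f:E\to\R$ is $C^2$ and Lipschitz, then the system
\begin{equation}\label{eq: Hamilton}
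\dot x=v,\qquad \dot v=-x-\nabla f(x)
\end{equation}
has a flow $(\Phi_t)_{t\in\R}$ on $E\times E$, and each $\Phi_t$ preserves $\mu_f\otimes\gamma$.
\end{lemma}

\begin{proof}
The vector field $F(x,v)=(v,-x-\nabla f(x))$ is $C^1$ and grows at most linearly, so it generates a global flow of $C^1$ diffeomorphisms. Its first component does not depend on $x$ and its second does not depend on $v$, so $\Div F=0$. Since $\frac{d}{dt}\det D\Phi_t=((\Div F)\circ\Phi_t)\det D\Phi_t=0$, the flow preserves Lebesgue measure. It also preserves the energy $H(x,v)=\norm{x}_2^2/2+f(x)+\norm{v}_2^2/2$, because
\[
\frac{d}{dt}H(x,v)=\ip{x+\nabla f(x),v}_2+\ip{v,-x-\nabla f(x)}_2=0.
\]
Hence it preserves $e^{-n^2H(x,v)}\,dx\,dv$, which is a constant multiple of $\mu_f\otimes\gamma$.
\end{proof}

\section{Proof of the main result via Hamiltonian dynamics}

We first treat smooth $f$, where the coupling is explicit.

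\begin{theorem}\label{thm: smooth}
Let $f$ be $C^2$ and $L$-Lipschitz. Take $(X_0,V_0)\sim\mu_f\otimes\gamma$ and set $(X_t,V_t)=\Phi_t(X_0,V_0)$. Then $X_{\pi/2}\sim\mu_f$, $V_0\sim\gamma$, and $\norm{X_{\pi/2}-V_0}_\infty\leq L$.
\end{theorem}

\begin{proof}
We have $V_0\sim\gamma$ by construction and $X_{\pi/2}\sim\mu_f$ by Lemma \ref{lem: Liouville}. By \eqref{eq: Hamilton},
\[
\frac{d}{dt}\big(X_t\sin t+V_t\cos t\big)=(\dot X_t-V_t)\sin t+(X_t+\dot V_t)\cos t=-\nabla f(X_t)\cos t.
\]
Integrating from $0$ to $\pi/2$ gives
\begin{equation}\label{eq: identity}
X_{\pi/2}-V_0=-\int_0^{\pi/2}\nabla f(X_t)\cos t\,dt.
\end{equation}
By Lemma \ref{lem: gradient}, $\norm{X_{\pi/2}-V_0}_\infty\leq L\int_0^{\pi/2}\cos t\,dt=L$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm: main}]
Let $f$ be any $L$-Lipschitz function. Put $f_k=f*\rho_k$, where $\rho_k$ is a standard mollifier supported in $\{\norm{y}_1\leq1/k\}$. Then $f_k$ is smooth and $L$-Lipschitz, and $|f_k-f|\leq L/k$. By \eqref{eq: model},
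\begin{equation}\label{eq: comparison}
e^{-2n^2L/k}\mu_f\leq\mu_{f_k}\leq e^{2n^2L/k}\mu_f,
\end{equation}
so the measures $\mu_{f_k}$ are tight and converge to $\mu_f$. Theorem \ref{thm: smooth} provides a coupling $\pi_k$ of $\mu_{f_k}$ and $\gamma$ carried by the closed set $S=\{(x,z):\norm{x-z}_\infty\leq L\}$. The sequence $(\pi_k)$ is tight because its marginals are, so a subsequence converges weakly to a probability measure $\pi$. Its marginals are $\mu_f$ and $\gamma$, and $\pi(S)=1$ because $S$ is closed. Take $(X,Z)\sim\pi$.
\end{proof}

The proof is complete. The two remarks below show that it also yields the extensions in \cite[Remarks 3.4 and 3.5]{DJ} to other norms and, for Lipschitz $f$, to $L^q$ bounds.

\begin{remark}
Matrices enter only through Lemma \ref{lem: gradient}. Let $E$ be any finite-dimensional real inner product space, and replace $\norm{\cdot}_\infty$ and $\norm{\cdot}_1$ by an arbitrary norm and its dual. Then Lemma \ref{lem: gradient} holds by duality and the rest of the proof is unchanged. In particular, the theorem holds for non-self-adjoint tuples, with inner product $\operatorname{Re}\sum_j\tr_n(x_j^*y_j)$ and with Ginibre matrices in place of the GUE. The argument does require a Gaussian reference measure, so it does not give the results of \cite{KMP} for general strongly log-concave measures.
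\end{remark}

\begin{remark}
For Lipschitz $f$, the coupling constructed above satisfies
\begin{equation}\label{eq: convex}
\mathbb{E}\,\Psi(Z-X)\leq\int\Psi(\nabla f)\,d\mu_f\qquad\text{for every convex }\Psi:E\to\R.
\end{equation}
When $f$ is $C^2$, apply Jensen's inequality to \eqref{eq: identity}, using that $\cos t\,dt$ is a probability measure on $[0,\pi/2]$ and that $X_t\sim\mu_f$ for every $t$. For general $f$, pass to the limit along the subsequence chosen above. The left side converges because $\Psi(z-x)$ is continuous and bounded on $S$. The right side converges by \eqref{eq: comparison} and dominated convergence, since $\nabla f_k\to\nabla f$ almost everywhere and $\norm{\nabla f_k}_\infty\leq L$. Taking $\Psi$ to be the $q$th power of any norm, with $1\leq q<\infty$, gives the $L^q$ transport-information inequality for that norm.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Arnold}
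V.~I. Arnold.
\emph{Mathematical Methods of Classical Mechanics}, second edition.
Graduate Texts in Mathematics 60, Springer, 1989.

\bibitem{Aubrun}
G.~Aubrun.
A sharp small deviation inequality for the largest eigenvalue of a random matrix.
In \emph{S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in Math.\ 1857, pages 320--337. Springer.

\bibitem{BPSS}
A.~Beskos, F.~J. Pinski, J.~M. Sanz-Serna, and A.~M. Stuart.
Hybrid Monte Carlo on Hilbert spaces.
\emph{Stochastic Process.\ Appl.} 121:2201--2230, 2011.

\bibitem{BEZ}
N.~Bou-Rabee, A.~Eberle, and R.~Zimmer.
Coupling and convergence for Hamiltonian Monte Carlo.
\emph{Ann.\ Appl.\ Probab.} 30:1209--1250, 2020.

\bibitem{DJ}
C.-P. Diez and D.~Jekel.
A tail bound for multi-matrix models with Lipschitz interaction.
arXiv:2610.05660, 2026.

\bibitem{DKPR}
S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth.
Hybrid Monte Carlo.
\emph{Phys.\ Lett.\ B} 195:216--222, 1987.

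\bibitem{GMS2006}
A.~Guionnet and E.~Maurel-Segala.
Combinatorial aspects of matrix models.
\emph{ALEA Lat.\ Am.\ J.\ Probab.\ Math.\ Stat.} 1:241--279, 2006.

\bibitem{GMSlow}
A.~Guionnet and E.~Maurel-Segala.
Matrix models at low temperature.
arXiv:2210.05239.

\bibitem{Gwozdz}
M.~Gw\'o\'zd\'z.
Caffarelli estimates under Lipschitz perturbations.
arXiv:2609.04052, 2026.

\bibitem{KMP}
K.~A. Khudiakova, J.~Maas, and F.~Pedrotti.
$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model.
\emph{Ann.\ Appl.\ Probab.}, 2025. Numbering as in arXiv:2402.04151v1.

\bibitem{Ledoux}
M.~Ledoux.
A remark on hypercontractivity and tail inequalities for the largest eigenvalues of random matrices.
In \emph{S\'eminaire de Probabilit\'es XXXVII}, Lecture Notes in Math.\ 1832. Springer, 2003.

\bibitem{MS}
O.~Mangoubi and A.~Smith.
Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions.
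arXiv:1708.07114, 2017.

\bibitem{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis (Varenna, 1985)}, Lecture Notes in Math.\ 1206, pages 167--241. Springer, 1986.

\bibitem{Vishnoi}
N.~K. Vishnoi.
An introduction to Hamiltonian Monte Carlo method for sampling.
arXiv:2108.12107, 2021.

\end{thebibliography}

\end{document}
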